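# MULTIDIMENSIONAL DENSITY ESTIMATES BEYOND THE UNIT CUBE: RANDOM NORMALIZING FACTORS AND THE RATE OF TESTING INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the hypothesis of independence, under $L_2$-loss, for a $\beta$-Hölder density supported in a cube of side $R$, $1\le R\le\infty$. For all $\beta>0$ and $d\ge2$, up to constants that do not depend on $R$, we find the minimax rate of estimation under independence and the optimal random normalizing factor at a fixed level. Independence improves the accuracy if and only if $R=o(n^{\frac{\beta+d-1}{\beta+d}})$. On the whole space it therefore gives no gain in estimation. It can still be tested, and the minimax rate of testing is
$$\max\Big\{n^{-\frac{2\beta}{4\beta+d}},\ n^{-\frac{\beta}{2\beta+2d}-\frac{\beta}{4\beta+2d}}\Big\}.$$
This is slower than the classical rate, and slower than the rate of goodness-of-fit testing for any given density of the class, exactly when $\beta/d<(1+\sqrt{33})/8$.

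**AMS Subject Classification:** 62G07; 62G10; 62G15; 62G20.

**Keywords:** minimax theory, random normalizing factor, test of independence, unbounded support, curse of dimensionality.

## 1 Introduction

A smooth product density on the unit cube can be estimated at the one-dimensional rate. Yodé [20] determined how much of this gain can be certified from the data when independence is only suspected. His answer, given in terms of the random normalizing factors (RNF) of Lepski [13], is the rate of testing independence. In his model smoothness is imposed on the joint density, and the marginals inherit it because the cube has side one. Is the size of the cube only a normalization? How large may it be before independence stops helping, and what becomes of the test when there is no cube at all? This paper answers these questions.

### 1.1 Statistical setting

We observe i.i.d. vectors $X_1,\dots,X_n$ in $\mathbb R^d$, $d\ge2$, with density $f$ and marginal densities $f_1,\dots,f_d$. Write $\beta=m+\tau$ with $m\in\mathbb N$, $\tau\in(0,1]$. The class $\Sigma_d(\beta,L)$ consists of the $m$ times differentiable functions such that
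$$|f(x)-P_{m,f,y}(x)|\le L|x-y|^\beta,\qquad x,y\in\mathbb R^d,$$
where $P_{m,f,y}$ is the Taylor polynomial of order $m$ at $y$.

For $1\le R<\infty$, let $\Sigma(R)$ be the set of densities in $\Sigma_d(\beta,L)$ that are bounded by $S$ and vanish outside $[0,R]^d$. For $\Sigma(\infty)$ we drop the support condition. Let $\Phi_0$ be the set of all product densities on $\mathbb R^d$, and put $\Sigma_0(R)=\Sigma(R)\cap\Phi_0$. The setting of [20] is $R=1$. Here $R$ may depend on $n$.

We assume that $L$ and $S$ exceed a constant depending on $\beta$ and $d$. This is used only for lower bounds, and some such condition is needed for $\Sigma(1)$ to be nonempty.

The norm of $L_2$ is $\|\cdot\|$, and $q>0$ is a fixed exponent. Positive constants $c,C$ may depend on $\beta,d,L,S,q$, but never on $n$, $R$ or $f$. The same applies to $\asymp$ and to "$n$ large".

### 1.2 Minimax estimation

The minimax rates on $\Sigma(1)$ and $\Sigma_0(1)$ are $n^{-\beta/(2\beta+d)}$ and $n^{-\beta/(2\beta+1)}$. On $\Sigma(\infty)$ the rate drops to $n^{-\beta/(2\beta+2d)}$; see Juditsky and Lambert-Lacroix [11] and Goldenshluger and Lepski [8].

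Lepski [14] and Rebelles [16] obtained dimension reduction under independence on the whole space, for classes that impose smoothness on the marginals. Lepski points out that this does not follow from joint smoothness. Chhor, Klopp and Tsybakov [6] assume only joint smoothness, but work in the unit square.

We show that without an assumption on the marginals the gain can vanish completely. A Hölder density of height $\lambda$ can live on a *needle*, that is, a single long row of cubes of side $\lambda^{1/\beta}$. The masses of these cubes can be changed freely without destroying the product form. A long enough needle has as many free parameters as the least favorable family of the unrestricted problem.

### 1.3 Minimax testing

The classical rate of testing independence is $n^{-2\beta/(4\beta+d)}$. For bounded domains see Ingster [10], Yodé [19], Berrett, Kontoyiannis and Samworth [4], and Kim, Balakrishnan and Wasserman [12]. Albert et al. [1] and Li and Yuan [15] obtain it on the whole space for Sobolev classes, which bound the derivatives in $L_2$.

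For Hölder classes with unbounded support, Balakrishnan and Wasserman [2] and Chhor and Carpentier [5] treat a simple null hypothesis. We know of no earlier determination of the rate of testing independence on these classes. It turns out that the composite null has a polynomial cost.

We borrow three ideas. Estimating the loss of a pilot estimator on fresh data is the method of Robins and van der Vaart [17]. Letting the resolution depend on the height of the density comes from [2, 5]. Hiding light cells among heavy ones comes from lower bounds for discrete distributions by Batu et al. [3] and Diakonikolas and Kane [7].

### 1.4 Organization of the paper

Section 2 recalls the optimality criterion for RNF. Section 3 gives the procedures and the main results. Section 4 contains the lemmas behind the upper bounds, and Section 5 proves the theorems.

## 2 Minimax risks with random normalizing factors

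Let $\varphi_n(R)$ be the minimax rate on $\Sigma(R)$, given in (3.1) below. An RNF is a statistic $\rho_n$ with values in $(0,\varphi_n(R)]$. The risk of an estimator $\tilde f_n$ normalized by $\rho_n$ is
$$\mathcal R_n(\tilde f_n,\rho_n)=\sup_{f\in\Sigma(R)}\mathbb E_f\big(\rho_n^{-1}\|\tilde f_n-f\|\big)^q .$$
If this risk is bounded, a multiple of $\rho_n$ is the radius of a confidence ball valid on all of $\Sigma(R)$.

**Definition 2.1** (Lepski [13], Hoffmann and Lepski [9]). Fix $\alpha\in(0,1)$. The *characteristic* of $\rho_n$ is
$$x_n(\rho_n)=\inf\Big\{x>0:\ \inf_{f\in\Sigma_0(R)}\mathbb P_f\{\rho_n\le x\}\ge1-\alpha\Big\}.$$
An RNF $\rho_n^*$ is *$\alpha$-optimal* if:

(i) $\mathcal R_n(f_n^*,\rho_n^*)$ stays bounded for some estimator $f_n^*$;

(ii) $\inf_{\tilde f_n}\mathcal R_n(\tilde f_n,\rho_n)\to\infty$ whenever $x_n(\rho_n)/x_n(\rho_n^*)\to0$.

## 3 Main results

Put $R_n^*=n^{\frac{\beta+d-1}{\beta+d}}$ and $\bar R=\min(R,R_n^*)$. Define
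$$\varphi_n^2(R)=\min\Big\{\big(R^{d^2}n^{-2\beta}\big)^{\frac1{2\beta+d}},\ n^{-\frac{\beta}{\beta+d}}\Big\},\tag{3.1}$$
$$\varphi_{0,n}^2(R)=\begin{cases}\big(\bar R^{\frac{\beta(2d-1)}{\beta+d-1}}\,n^{-2\beta}\big)^{\frac1{2\beta+1}},&\beta\ge\frac12,\\[1mm]\min\Big\{\big(\bar R^{\,d-2\beta(d-1)}n^{-2\beta}\big)^{\frac1{2\beta+1}},\ (\bar R/n)^\beta\Big\},&\beta<\frac12,\end{cases}\tag{3.2}$$
$$\gamma_n^2(R)=\big(v_n^{\,d-2\beta}n^{-4\beta}\big)^{\frac1{4\beta+d}},\qquad v_n=\begin{cases}1,&\beta\ge d/2,\\ \min\{R^d,\,n^{\frac{2\beta}{\beta+d}}\},&\beta<d/2,\end{cases}\tag{3.3}$$
and
$$\psi_n(R)=\max\{\varphi_{0,n}(R),\gamma_n(R)\},\qquad r_n=\max\Big\{n^{-\frac{2\beta}{4\beta+d}},\ n^{-\frac{\beta}{2\beta+2d}-\frac{\beta}{4\beta+2d}}\Big\}.$$

**Projections.** For a partition $\mathcal P$ of $\mathbb R^d$ into cubes, let $\Pi_{\mathcal P}$ be the orthogonal projection onto piecewise polynomials of degree at most $m$ in each variable, and let $K_{\mathcal P}$ be its kernel. We write $\Pi_h$ for the regular grid of side $h$ and $\pi_h$ for its one-dimensional version.

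Cut the sample into a fixed number of blocks of size $n'\asymp n$. Each block gives an unbiased estimator
$$\hat\Pi_{\mathcal P}f=\frac1{n'}\sum_iK_{\mathcal P}(\cdot,X_i)$$
of $\Pi_{\mathcal P}f$, and likewise an estimator $\hat\pi_hf_k$ of $\pi_hf_k$. Each of the steps below uses new blocks.

**The estimator.** Let $\mathcal H$ be the set of powers of $2$ in $[n^{-2d},n^{2d}]$, and let $k_0=\lceil q\rceil$. Take $k_0$ independent copies of the family
$$0,\qquad\hat\Pi_hf\quad(h\in\mathcal H),\qquad\bigotimes_{k=1}^d\hat\pi_{b_k}f_k\quad(b_1,\dots,b_d\in\mathcal H),$$
where the $d$ factors use different blocks. Truncate all these functions to take values in $[0,S]$. Let $f_n^*$ minimize $\|g\|^2-\frac2{n'}\sum_ig(X_i)$ among them, the sum running over a new block.

**The partition.** Let $g\ge0$ and $0<\varepsilon\le1$. Let $h_+$ and $h_-$ be the largest powers of $2$ such that
$$h_+^{2\beta}\le\varepsilon^2,\qquad h_-^{2\beta}\le\varepsilon^2\max(\varepsilon^2,R^{-d}).$$
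For a cube $I$, denote by $h_I$ its side and by $\bar g_I$ the mean of $g$ on $I$. Start from the grid of side $h_+$. Split a cube into its $2^d$ children whenever
$$h_I>h_-\quad\text{and}\quad\varepsilon^2\bar g_I<h_I^{2\beta}.$$
Call the final partition $\mathcal P(g,\varepsilon)$.

**The normalizing factor.** With $\mathcal P=\mathcal P(f_n^*,\psi_n(R))$, put $Z=\hat\Pi_{\mathcal P}f-f_n^*$, and let $Z'$ be the same quantity computed from another block. Keeping $f_n^*$ fixed, let $T_n$ be the median of $2k_0-1$ independent copies of $\langle Z,Z'\rangle$. Set
$$\rho_n^*=\min\Big\{\varphi_n(R),\ \big(\psi_n^2(R)+\max(T_n,0)\big)^{1/2}\Big\}.$$

**Theorem 3.1.** *Let $\beta>0$ and $d\ge2$. For $n$ large and all $1\le R\le\infty$,*
$$\inf_{\tilde f_n}\sup_{f\in\Sigma(R)}\mathbb E_f\|\tilde f_n-f\|^q\asymp\varphi_n^q(R),\qquad\inf_{\tilde f_n}\sup_{f\in\Sigma_0(R)}\mathbb E_f\|\tilde f_n-f\|^q\asymp\varphi_{0,n}^q(R).$$
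*The estimator $f_n^*$, which does not depend on $R$, attains both rates.*

The first rate interpolates between known ones and serves as the benchmark.

**Theorem 3.2.** *Let $\beta>0$, $d\ge2$ and $\alpha\in(0,1)$. For $n$ large and all $1\le R\le\infty$,*
$$\mathcal R_n(f_n^*,\rho_n^*)\le C,\qquad x_n(\rho_n^*)\le C\alpha^{-1/2}\psi_n(R).\tag{3.4}$$
*Moreover, there is $c_\alpha>0$ such that every estimator $\tilde f_n$ and every RNF $\rho_n$ satisfy*
$$\mathcal R_n(\tilde f_n,\rho_n)\ge c_\alpha\big(\psi_n(R)/x_n(\rho_n)\big)^q.\tag{3.5}$$
*Hence $\rho_n^*$ is $\alpha$-optimal. For any sequence $R=R_n$,*
$$\psi_n(R_n)/\varphi_n(R_n)\to0\quad\Longleftrightarrow\quad R_n/R_n^*\to0.\tag{3.6}$$

**Remark 3.3.** We have $\psi_n(1)=n^{-2\beta/(4\beta+d)}$, the fixed-level form of the rate in [20], without the restrictions $d>2$ and $\beta>d/4$. If $\beta\ge d/2$, this rate persists up to $R=n^{\frac{2(d-2)(\beta+d-1)}{(2d-1)(4\beta+d)}}$. If $\beta<d/2$, it is lost as soon as $R\to\infty$. There can be four regimes. For example, for $\beta=1$, $d=3$ and $R=n^t$:

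| $t$ | $[0,\frac16]$ | $[\frac16,\frac3{10}]$ | $[\frac3{10},\frac34]$ | $[\frac34,\infty]$ |
|---|---|---|---|---|
| $\psi_n^2(R)$ | $n^{-(4-3t)/7}$ | $n^{-1/2}$ | $n^{-(6-5t)/9}$ | $n^{-1/4}$ |

We turn to testing on the whole space. Put $\operatorname{dist}(f,\Phi_0)=\inf_{g\in\Phi_0}\|f-g\|$ and
$$\mathcal E_n(r)=\inf_{\text{tests}}\Big[\sup_{f\in\Sigma_0(\infty)}\mathbb P_f\{\text{reject}\}+\sup_{f\in\Sigma(\infty):\ \operatorname{dist}(f,\Phi_0)\ge r}\mathbb P_f\{\text{accept}\}\Big].$$
Take $R=\infty$, $\mathcal P=\mathcal P(f_n^*,r_n)$, and the corresponding $h_-$. From $d+1$ blocks form
$$Y=\hat\Pi_{\mathcal P}f-\bigotimes_{k=1}^d\hat\pi_{h_-}f_k,\tag{3.7}$$
and form a copy $Y'$ from $d+1$ other blocks.

**Theorem 3.4.** *Let $\beta>0$, $d\ge2$ and $\alpha\in(0,1)$. There are $c_\alpha,C_\alpha>0$ such that, for $n$ large,*
$$\mathcal E_n(C_\alpha r_n)\le\alpha,\qquad\mathcal E_n(c_\alpha r_n)\ge1-\alpha .$$
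*The upper bound is attained by rejecting when $\langle Y,Y'\rangle$ exceeds a suitable multiple of $r_n^2$.*

**Remark 3.5.** The second term of $r_n$ dominates exactly when $4\beta^2-\beta d-2d^2<0$, that is, when
$$\beta/d<(1+\sqrt{33})/8\approx0.843.$$
For Lipschitz densities in the plane the rate is $n^{-7/24}$, against $n^{-1/3}$ on the square.

By contrast, Lemmas 4.2 and 4.4 with $g=f_0$ show that every simple hypothesis $f=f_0\in\Sigma(\infty)$ can be tested at the rate
$$\gamma_n(\infty)=\max\{n^{-2\beta/(4\beta+d)},\,n^{-\beta/(\beta+d)}\}.$$
Throughout the range above, this is polynomially smaller than $r_n$.

**Remark 3.6.** In [20] the alternative is defined by $\|f-\bigotimes_kf_k\|$. On the whole space this quantity cannot be tested at any rate. Indeed, let $f=(1-n^{-2})f_0+n^{-2}g$, where $f_0,g\in\Sigma_0(\infty)$ and $g$ is a needle along the first axis. Then $f\in\Sigma(\infty)$ is indistinguishable from $f_0$. As the needle narrows, $\|g_2\|\to\infty$, so $\|\bigotimes_kf_k\|\to\infty$, while $\|f\|^2\le S$.

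**Remark 3.7.** We do not treat the sharp dependence on a level $\alpha_n\to0$. The proof of Theorem 3.4 also covers every $R\ge n^{3/2}$, but we do not determine the rate of testing for smaller growing cubes.

## 4 Preliminary results

On a cube $I$ of a partition, the projection kernel is bounded by $C/|I|$. Thus projections of densities, and their estimators, have $L_1$-norm at most $C$. In particular $\int f_n^*\le C$. The first lemma holds in dimension $1$ as well as in dimension $d$.

**Lemma 4.1.** *Let $f$ be a density.*

(a) *If $f\in\Sigma_d(\beta,L')$ and $I\in\mathcal P$, then, with $C$ independent of $L'$,*
$$\int_I(f-\Pi_{\mathcal P}f)^2\le C\min\Big\{L'^2h_I^{2\beta}|I|,\ L'h_I^\beta\int_If\Big\}.$$

(b) *The covariance operator $\Gamma$ of $\hat\Pi_{\mathcal P}f$ satisfies*
$$\operatorname{tr}\Gamma\le\frac Cn\sum_I\bar f_I,\qquad\|\Gamma\|_{HS}\le\frac Cn\Big(\sum_I\bar f_I^{\,2}\Big)^{1/2}.$$

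**Proof of Lemma 4.1.** The projection reproduces Taylor polynomials and is bounded on $L_\infty(I)$. Hence $|f-\Pi_{\mathcal P}f|\le CL'h_I^\beta$ on $I$. Together with $\int_I(f-\Pi_{\mathcal P}f)^2=\int_I(f-\Pi_{\mathcal P}f)f$, this gives (a).

For (b), choose an orthonormal polynomial basis on each cube. The operator $n'\Gamma$ is positive and is dominated by the matrix of second moments of these basis functions. That matrix is block diagonal. Its block for $I$ has size $(m+1)^d$ and entries bounded by $C\bar f_I$. ■

**Lemma 4.2.** *Let $Z,Z'$ be i.i.d. bounded random elements of $L_2$ with mean $\mu$ and covariance $\Gamma$. Suppose that, for some $\varepsilon>0$ and $\Delta\ge0$,*
$$\big|\|\mu\|-\Delta\big|\le C_1\varepsilon,\qquad\|\Gamma\|_{HS}\le C_1\varepsilon(\varepsilon+\Delta).\tag{4.1}$$
*Then, with $C$ depending on $C_1$,*
$$\mathbb E|\langle Z,Z'\rangle|\le C(\varepsilon+\Delta)^2,\qquad\mathbb P\{\langle Z,Z'\rangle<\Delta^2/4\}\le C\varepsilon/\Delta .$$

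**Proof of Lemma 4.2.** The mean of $\langle Z,Z'\rangle$ is $\|\mu\|^2$. Its variance is
$$2\langle\Gamma\mu,\mu\rangle+\|\Gamma\|_{HS}^2\le C\varepsilon(\varepsilon+\Delta)^3.$$
This gives the first bound. For the second we may assume $\Delta\ge4C_1\varepsilon$. Then $\|\mu\|^2\ge9\Delta^2/16$, and Chebyshev's inequality applies. ■

The next lemma is the standard hold-out inequality.

**Lemma 4.3.** *Let $f\le S$, and let $g_1,\dots,g_N\in L_2$ be fixed functions with values in $[0,S]$. Let $\hat g$ minimize $\|g\|^2-\frac2{n'}\sum_ig(X_i)$ among them. For every $t>0$, with probability at least $1-e^{-t}$,*
$$\|\hat g-f\|^2\le3\min_j\|g_j-f\|^2+C(t+\log N)/n .$$

**Proof of Lemma 4.3.** Let $g_1$ attain the minimum, and let $P_{n'}-P$ be the centered empirical measure. Then
$$\|\hat g-f\|^2\le\|g_1-f\|^2+2(P_{n'}-P)(\hat g-g_1).$$
The variable $(g_j-g_1)(X_1)$ is bounded by $S$ and has variance at most $S\|g_j-g_1\|^2$. By Bernstein's inequality and a union bound, with the stated probability,
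$$2(P_{n'}-P)(g_j-g_1)\le\tfrac14\|g_j-g_1\|^2+C(t+\log N)/n\quad\text{for all }j.$$
Conclude with $\frac14\|g_j-g_1\|^2\le\frac12\|g_j-f\|^2+\frac12\|g_1-f\|^2$. ■

The partition $\mathcal P(g,\varepsilon)$ has small bias for every density of the class, whether or not it is close to $g$. Only the variance depends on $\|f-g\|$.

**Lemma 4.4.** *Let $0\le g\le S$, $\int g\le C$, $\gamma_n(R)\le\varepsilon\le1$ and $\mathcal P=\mathcal P(g,\varepsilon)$. For $f\in\Sigma(R)$, let $\Gamma$ be the covariance of $\hat\Pi_{\mathcal P}f$. Then*
$$\|f-\Pi_{\mathcal P}f\|\le C\varepsilon,\qquad\|\Gamma\|_{HS}\le C\varepsilon^2+Cn^{-1}h_-^{-d/2}\|f-g\|,\qquad n^{-1}h_-^{-d/2}\le C\varepsilon.\tag{4.2}$$

**Proof of Lemma 4.4.** A cube of $\mathcal P$ with $h_I>h_-$ has $h_I^{2\beta}\le\varepsilon^2\bar g_I$. By Lemma 4.1(a), these cubes contribute at most $C\varepsilon^2\int g$ to the squared bias. The cubes of side $h_-$ contribute at most $C\min\{R^dh_-^{2\beta},h_-^\beta\}\le C\varepsilon^2$.

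Next we check that
$$h^{2\beta-d}\le Cn^2\varepsilon^6\qquad\text{for }h_-\le h\le h_+.\tag{4.3}$$
If $\beta\ge d/2$, it suffices to take $h=h_+$ and use $\varepsilon\ge n^{-2\beta/(4\beta+d)}$. If $\beta<d/2$, put $h_0=(n^2v_n^3)^{-1/(4\beta+d)}$. Then
$$\gamma_n^2=v_nh_0^{2\beta},\qquad h_0^{2\beta-d}=n^2\gamma_n^6.$$
Also $1/v_n$ equals either $R^{-d}$ or $\gamma_n^2$. Hence $h_-\ge ch_0$, which proves (4.3). Since $h_-^{2\beta}\ge c\varepsilon^4$, the last bound of (4.2) follows.

Every $I\in\mathcal P$ satisfies $\bar g_I\le C\varepsilon^{-2}h_I^{2\beta}$. For $h_I=h_+$ this holds because $g\le S$. Otherwise it holds because the parent of $I$ was split. By (4.3),
$$\sum_I\bar g_I^{\,2}\le C\varepsilon^{-2}\sum_Ih_I^{2\beta-d}\int_Ig\le Cn^2\varepsilon^4 .$$
Finally $\sum_I(\bar f_I-\bar g_I)^2\le h_-^{-d}\|f-g\|^2$. Apply Lemma 4.1(b). ■

**Lemma 4.5.** *If $F\in\Sigma_1(\beta,L)$ is nonnegative with finite supremum $M$, then $\int F^2\ge cM^{2+1/\beta}$.*

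**Proof of Lemma 4.5.** Choose $y$ with $F(y)\ge M/2$. By equivalence of norms on polynomials, the Taylor polynomial at $y$ has norm at least $c_1Mh^{1/2}$ in $L_2[y,y+h]$. So $\|F\|\ge(c_1M-Lh^\beta)h^{1/2}$. Take $Lh^\beta=c_1M/2$. ■

Under the alternative, the marginals need not be smooth, bounded or square integrable. The following lemma replaces these assumptions.

**Lemma 4.6.** *Let $f\in\Sigma(\infty)$ and $h>0$. Put $G_k=\pi_hf_k$, $G=\bigotimes_kG_k$ and $\Delta=\|f-G\|$.*

(a) *We have $\operatorname{dist}(f,\Phi_0)\le C\Delta$.*

(b) *If $\Delta\le\|G\|/4$, then $\|G_k\|\le C\|G\|^{-1/\beta}$ for every $k$.*

**Proof of Lemma 4.6.** (a) Write $G_k^\pm$ for the positive and negative parts of $G_k$. On a grid interval $I$, with $p_I=\int_If_k$, we have
$$\int_IG_k=p_I,\qquad|G_k|\le Cp_I/h\le Ch^{-1}\int_IG_k^+.$$
In particular $\|G_k\|\le C\|G_k^+\|$. Define $Q_k=p_IG_k^+/\int_IG_k^+$ on $I$, with $Q_k=0$ there if $p_I=0$. Then $Q_k$ is a probability density. On each $I$ with $p_I>0$,
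$$0\le G_k^+-Q_k=G_k^+\frac{\int_IG_k^-}{\int_IG_k^+}\le Ch^{-1}\int_IG_k^- .$$
So $\|G_k-Q_k\|\le C\|G_k^-\|$. Replacing one factor at a time, we get
$$\Big\|G-\bigotimes_kQ_k\Big\|\le C\sum_k\|G_k^-\|\prod_{l\ne k}\|G_l^+\|\le C\|G^-\|\le C\Delta .$$
The last step uses $f\ge0$. This proves (a).

(b) Put $a=\|G\|$ and $a_k=\|G_k\|$, and let $C_0$ be a constant with $\int|G_k|\le C_0$. The set $E=\{|G_k|>a_k^2/(16C_0)\}$ satisfies
$$|E|\le C/a_k^2,\qquad\int_{E^c}G_k^2\le a_k^2/16.$$
Thus the restriction of $G$ to $\{x_k\in E\}$ has norm at least $3a/4$. It follows that $\int_{\{x_k\in E\}}f^2\ge a^2/4$. Also $\|f\|\le5a/4$.

Let $F$ be the restriction of $f$ to a line parallel to the $k$-th axis, and let $M=\sup F$. If $M\le a^2/8$, then $\int_EF^2\le(a^2/8)\int F$. Otherwise Lemma 4.5 gives
$$\int_EF^2\le|E|M^2\le C|E|a^{-2/\beta}\int F^2 .$$
Integrating over all such lines yields $a^2/4\le a^2/8+C|E|a^{2-2/\beta}$. Hence $ca^{2/\beta}\le|E|\le C/a_k^2$. ■

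## 5 Proofs of the theorems

For $R\le R_n^*$ we use the notation
$$\eta=\varphi_{0,n}^2(R),\qquad W=R^{\frac{d-1}{\beta+d-1}},\qquad w_*=\begin{cases}W,&\beta\ge\frac12,\\ \max\{R^{1-d},R^{\beta+1}n^{-\beta}\},&\beta<\frac12.\end{cases}$$
The condition $R\le R_n^*$ is equivalent to $R^{\beta+1}n^{-\beta}\le W$. From (3.2) we obtain
$$\eta^{2\beta+1}=Rw_*^{2\beta-1}n^{-2\beta},\qquad R^{1-d}\le w_*\le W,\qquad n^{-\frac{2\beta}{2\beta+1}}\le\eta\le w_*/R\le1.\tag{5.1}$$
Here $\eta\le w_*/R$ is a restatement of $w_*\ge R^{\beta+1}n^{-\beta}$. For $R\ge R_n^*$ we have $\varphi_{0,n}(R)=\varphi_n(R)=\varphi_n(\infty)$.

### 5.1 Upper bounds

#### 5.1.1 Upper bounds in Theorem 3.1

Let $\varepsilon$ be the claimed rate. It suffices to find, for each $f$, one candidate with mean squared error at most $C\varepsilon^2$. Indeed, truncation does not increase the error. The best of the $k_0$ copies then has squared error above $t\varepsilon^2$ with probability at most $(C/t)^{k_0}$, and $k_0>q/2$. Lemma 4.3 concludes, because $\log N\le C\log\log n\le Cn\varepsilon^2$.

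For $f\in\Sigma(R)$ and $h\le1$, Lemma 4.1 gives
$$\mathbb E_f\|\hat\Pi_hf-f\|^2\le C\min\{R^dh^{2\beta},h^\beta\}+\frac C{nh^d}.$$
The choice $h\asymp\max\{(nR^d)^{-1/(2\beta+d)},n^{-1/(\beta+d)}\}$ yields $C\varphi_n^2(R)$.

It remains to treat $f\in\Sigma_0(R)$ with $R\le R_n^*$. Each $f_k$ is proportional to a section of $f$, so we may take it continuous. Put
$$M_k=\sup f_k,\qquad M=\prod_kM_k,\qquad w_k=M/M_k.$$
If $M\le\eta$, the candidate $0$ has squared error $\|f\|^2\le\eta$. So assume $M>\eta$.

Taking sections through near-maxima of the other factors shows that $w_kf_k\in\Sigma_1(\beta,L)$. By Lemma 4.5,
$$Mw_k\ge\int(w_kf_k)^2\ge cM^{2+1/\beta},$$
so $M_k\le CM^{-1/\beta}$ for all $k$. Also $M_k\ge1/R$. Therefore $w_k\le CM^{-(d-1)/\beta}\le C(R/w_k)^{(d-1)/\beta}$, and
$$R^{1-d}\le w_k\le CW.\tag{5.2}$$
Choose $b_k\in\mathcal H$ with $b_k\asymp w_k/(n\eta)$. This is possible because $n^{-d}\le w_k/(n\eta)\le CR\le Cn$.

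**Estimation of the variance.** We have $\|\pi_{b_k}f_k\|^2\le\|f_k\|^2\le M_k$. The integrated variance of $\hat\pi_{b_k}f_k$ is at most $C/(nb_k)\le CM_k\eta/M$. By independence, that of the product is at most
$$M\big[(1+C\eta/M)^d-1\big]\le C\eta.$$

**Estimation of the bias.** Replace one factor at a time and apply Lemma 4.1(a) with $L'=L/w_k$. The squared bias is at most
$$C\sum_kw_k\|f_k-\pi_{b_k}f_k\|^2\le C\sum_k\min\Big\{\frac{Rb_k^{2\beta}}{w_k},\,b_k^\beta\Big\}\le C\sum_k\min\Big\{\eta\Big(\frac{w_k}{w_*}\Big)^{2\beta-1},\Big(\frac{w_k}{n\eta}\Big)^\beta\Big\}.$$
The first entry of the minimum is at most $C\eta$ if $\beta\ge1/2$, by (5.2). The same is true if $\beta<1/2$ and $w_k\ge w_*$. In the remaining case, (5.2) forces $w_*=R^{\beta+1}n^{-\beta}$, so $\eta=w_*/R=(R/n)^\beta$. Then the second entry is at most $\eta$. ■

#### 5.1.2 Proof of (3.4) and (3.6)

Condition on $f_n^*$, and put $\varepsilon=\psi_n(R)$ and $\Delta=\|f-f_n^*\|$. By Lemma 4.4, $Z=\hat\Pi_{\mathcal P}f-f_n^*$ satisfies (4.1). If $T_n<\Delta^2/4$, then at least $k_0\ge q$ of the independent copies are below $\Delta^2/4$. By Lemma 4.2, this has conditional probability at most $C(\varepsilon/\Delta)^q$. Since
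$$(\Delta/\rho_n^*)^q\le(\Delta/\varphi_n(R))^q+2^q+(\Delta/\varepsilon)^q\,\mathbb I\{T_n<\Delta^2/4\},$$
the risk is bounded, by Section 5.1.1.

For $f\in\Sigma_0(R)$, Lemma 4.2 and Section 5.1.1 give
$$\mathbb E_f|T_n|\le C\,\mathbb E_f(\varepsilon+\Delta)^2\le C\varepsilon^2.$$
Markov's inequality completes the proof of (3.4).

For (3.6), put $R_1=n^{\beta/(d(\beta+d))}$. For $R\ge R_1$ we have $\varphi_n(R)=\varphi_n(\infty)$ and $\gamma_n(R)\le\gamma_n(\infty)=o(\varphi_n(\infty))$. The rate $\varphi_{0,n}(R)$ is nondecreasing in $R$. For $R\ge n^{\beta/(\beta+d)}$ it equals $(\bar R/R_n^*)^{c}\varphi_n(\infty)$ with a fixed $c>0$. As $n^{\beta/(\beta+d)}=o(R_n^*)$, this settles the range $R\ge R_1$.

On $[1,R_1]$ the ratios $\varphi_{0,n}/\varphi_n$ and $\gamma_n/\varphi_n$ are monomials in $R$. They tend to $0$ at both endpoints, hence uniformly. ■

#### 5.1.3 Upper bound in Theorem 3.4

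Here constants may depend on $\alpha$. Put $\varepsilon=r_n\ge\gamma_n(\infty)$ and $h=h_-\asymp\varepsilon^{2/\beta}$. The two terms defining $r_n$ give, respectively,
$$n^{-1}\varepsilon^{-d/(2\beta)}\le\varepsilon^2,\qquad n^{-1}\varepsilon^{-d/\beta}\varphi_n(\infty)\le\varepsilon^2.\tag{5.3}$$
By Section 5.1.1, $\|f_n^*-f\|\le C\varphi_n(\infty)$ with probability at least $1-\alpha/4$. We condition on such a value of $f_n^*$.

Let $G_k,G,\Delta$ be as in Lemma 4.6. We verify (4.1) for $Y$. Its mean is $\mu=\Pi_{\mathcal P}f-G$, so $|\|\mu\|-\Delta|\le C\varepsilon$. Its covariance is $\Gamma_1+\Gamma_2$, corresponding to the two terms of (3.7). By (4.2) and (5.3), $\|\Gamma_1\|_{HS}\le C\varepsilon^2$.

**Estimation of $\Gamma_2$.** Put $a_k=\|G_k\|$ and $a=\prod_ka_k$. Since $(\int_If_k)^2\le h\int_IG_k^2$, Lemma 4.1(b) bounds the Hilbert–Schmidt norm of the covariance of $\hat\pi_hf_k$ by $\delta a_k$, where $\delta=Cn^{-1}h^{-1/2}$. By (4.2), $\delta\le C$.

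The second moment operator of a tensor product of independent factors is the tensor product of their second moment operators. Expanding it gives
$$\|\Gamma_2\|_{HS}\le\prod_k(a_k^2+\delta a_k)-\prod_ka_k^2\le d\,a\,\delta\,\big(\max_ka_k+\delta\big)^{d-1}.\tag{5.4}$$
We always have $a_k\le Ch^{-1/2}$. Thus $\|\Gamma_2\|_{HS}\le Can^{-1}h^{-d/2}\le Ca\varepsilon$. This suffices when $a\le\max(\varepsilon,4\Delta)$.

Otherwise $\varepsilon\le a\le\frac43\|f\|\le C$, and Lemma 4.6(b) gives $a_k+\delta\le Ca^{-1/\beta}$. Then (5.4) yields
$$\|\Gamma_2\|_{HS}\le Cn^{-1}\varepsilon^{-1/\beta}a^{1-(d-1)/\beta}\le Cn^{-1}\varepsilon^{-1/\beta}+Cn^{-1}\varepsilon^{1-d/\beta}\le C\varepsilon^2 .$$
In the last step, the first term is controlled by (5.3) and $d\ge2$, and the second by (4.2). So (4.1) holds.

**The two errors.** If $f\in\Sigma_0(\infty)$, then $G=\Pi_hf$, so $\Delta^2\le Ch^\beta\le C\varepsilon^2$. By Lemma 4.2, the conditional probability of $\langle Y,Y'\rangle>A\varepsilon^2$ is at most $\alpha/4$ for a large constant $A$.

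If $\operatorname{dist}(f,\Phi_0)\ge C_\alpha\varepsilon$, then $\Delta\ge cC_\alpha\varepsilon$ by Lemma 4.6(a). For $C_\alpha$ large, Lemma 4.2 bounds the conditional probability of $\langle Y,Y'\rangle\le A\varepsilon^2$ by $\alpha/4$. Each error is therefore at most $\alpha/2$. ■

### 5.2 Lower bounds

#### 5.2.1 Construction of two families of densities

Fix a $C^\infty$ density $\kappa$ supported in $[0,1]$ and equal to $1$ on $[\frac14,\frac34]$. Fix a nonzero $C^\infty$ function $\zeta$ supported in $(0,1)$, with $\int\zeta=0$ and $|\zeta|\le1$. For an integer $\nu\ge1$, the functions
$$\zeta_{\nu,j}(t)=\zeta\big(2\nu(t-\tfrac14)-j+1\big),\qquad j=1,\dots,\nu,$$
have disjoint supports in $[\frac14,\frac34]$. For $\theta\in(0,1]$ and signs $\sigma_j$, put
$$K_0(y)=\prod_{k=1}^d\kappa(y_k),\qquad\xi_\sigma(y)=\theta\sum_{j\in\{1,\dots,\nu\}^d}\sigma_j\prod_{k=1}^d\zeta_{\nu,j_k}(y_k).$$

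We say that a smooth function has *scale $b$* if its derivatives of each order $i\le m+1$ are bounded by $Cb^{\beta-i}$, with $C=C(\beta,d)$. Its Taylor remainder is then at most
$$C\min\{b^{\beta-m}|x-y|^m,\ b^{\beta-m-1}|x-y|^{m+1}\}\le C|x-y|^\beta.$$
So a sum of two such functions lies in $\Sigma_d(\beta,L)$, by our assumption on $L$. All densities below are bounded by a constant, and hence by $S$.

**The cube.** Let $1\le v\le R^d$ be finite and let $h^\beta\le1/v$. Put $s=v^{1/d}$, $\nu=2\lceil s/h\rceil$ and
$$f_\sigma(x)=v^{-1}K_0(x/s)+h^\beta\xi_\sigma(x/s).$$
The two terms have scales $1$ and $h$. Thus $f_\sigma\in\Sigma(R)$, and the first term $f_0$ belongs to $\Sigma_0(R)$.

**The needle.** Let $R\le R_n^*$. Put
$$s=w_*^{-1/(d-1)},\qquad\lambda=w_*/R,\qquad b=w_*/(n\eta),\qquad\nu=\lceil R/b\rceil.$$
By (5.1), $b^{2\beta}=\eta\lambda$ and $b^\beta\le\lambda\le s^\beta\le R^\beta$. Define
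$$f_\sigma(x)=\Big[\lambda\kappa(x_1/R)+\theta b^\beta\sum_{j=1}^\nu\sigma_j\zeta_{\nu,j}(x_1/R)\Big]\prod_{k=2}^d\kappa(x_k/s).$$
The two terms have scales $s$ and $b$, so $f_\sigma\in\Sigma_0(R)$ for every $\sigma$.

Both families have the form $f_\sigma=f_0+\theta\sum_{j=1}^N\sigma_ju_j$. The $u_j$ are translates of one another with disjoint supports, $\int u_j=0$ and $|u_j|\le f_0$. Put $D^2=N\|u_1\|^2$ and $\omega=\int u_1^2/f_0$. Their orders are:

| | $N$ | $D^2$ | $\omega$ |
|---|---|---|---|
| cube | $vh^{-d}$ | $vh^{2\beta}$ | $vh^{2\beta+d}$ |
| needle | $n\eta/\lambda$ | $\eta$ | $1/n$ |

Let $\mathbb P_\sigma$ and $\mathbb P_0$ be the laws of the sample under $f_\sigma$ and $f_0$. Let $\bar{\mathbb P}$ be the average of the $\mathbb P_\sigma$.

**Lemma 5.1.** *Let $p\in(0,1)$. The following holds for a sufficiently small constant $\theta$ and $N$ large.*

(a) *If $n\omega\le C$, every estimator satisfies $\max_\sigma\mathbb P_\sigma\{\|\tilde f_n-f_\sigma\|\ge\theta D/4\}\ge p$.*

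(b) *If $n^2N\omega^2\le C$, the total variation distance between $\bar{\mathbb P}$ and $\mathbb P_0$ is at most $1-p$.*

**Proof of Lemma 5.1.** The Varshamov–Gilbert bound [18, Ch. 2] gives at least $2^{N/8}$ sign vectors at mutual Hamming distance at least $N/8$. Their densities are at mutual distance at least $\theta D/\sqrt2$. The Kullback divergence of each $\mathbb P_\sigma$ from $\mathbb P_0$ is at most $n\theta^2N\omega$. By Fano's inequality, the average probability of misidentifying $\sigma$ is at least
$$1-\frac{8(C\theta^2N+\log2)}{N\log2}.$$
This proves (a). For (b), take independent uniform $\sigma,\sigma'$. Then
$$1+\chi^2(\bar{\mathbb P},\mathbb P_0)=\mathbb E\Big(1+\theta^2\omega\sum_j\sigma_j\sigma_j'\Big)^n\le\exp(\theta^4n^2N\omega^2/2).\qquad■$$

#### 5.2.2 Lower bounds in Theorems 3.1 and 3.2

For $\Sigma(R)$, apply Lemma 5.1(a) to the cube with
$$v=\min\{R^d,n^{\beta/(\beta+d)}\},\qquad h=(nv)^{-1/(2\beta+d)}.$$
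Then $h^\beta\le1/v$, $n\omega\asymp1$ and $D\asymp\varphi_n(R)$. For $\Sigma_0(R)$, apply it to the needle with $\bar R$ in place of $R$. In both cases $N\to\infty$ uniformly in $R$. Theorem 3.1 follows.

To prove (3.5), let $B=\{\rho_n\le x_n(\rho_n)\}$ and $p=(1+\alpha)/2$. We have $\mathbb P_f(B)\ge1-\alpha$ for all $f\in\Sigma_0(R)$. By Lemma 5.1(a), some needle satisfies
$$\mathbb P_\sigma\big(B\cap\{\|\tilde f_n-f_\sigma\|\ge\theta D/4\}\big)\ge(1-\alpha)/2.$$
This gives (3.5) with $\varphi_{0,n}$ in place of $\psi_n$.

Next take the cube with $v=v_n$ and $h=(n^2v^3)^{-1/(4\beta+d)}$. Then $h^\beta\le1/v$, $n^2N\omega^2\asymp1$ and $D\asymp\gamma_n(R)$. Put $B_0=B\cap\{\|\tilde f_n-f_0\|\ge\theta D/2\}$. On $B\setminus B_0$ we have $\|\tilde f_n-f_\sigma\|\ge\theta D/2$ for all $\sigma$. By Lemma 5.1(b),
$$\mathbb P_0(B_0)+\bar{\mathbb P}(B\setminus B_0)\ge(1-\alpha)/2 .$$
This gives (3.5) with $\gamma_n$ in place of $\psi_n$, and completes the proof. ■

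#### 5.2.3 Lower bound in Theorem 3.4

For each term of $r_n$ we construct two priors. One is carried by $\Sigma_0(\infty)$. The other is carried by $\Sigma(\infty)$ and is separated from $\Phi_0$ with probability tending to one. It then suffices to make the two laws of the sample arbitrarily close in total variation by choosing $\theta$ small.

**Separation from products.** Consider the coefficients of a function in a tensor product of orthonormal systems. Call a *square* a set of four indices $\{j_1,j_1'\}\times\{j_2,j_2'\}\times\{j_3\}\times\dots\times\{j_d\}$. For a product function, the four coefficients on a square have nonnegative product.

Suppose that on each of $N'$ disjoint squares the coefficients of $f$ are $\pm t$, with negative product. On each such square, any product function has a coefficient that differs from that of $f$ by at least $t$. Bessel's inequality gives
$$\operatorname{dist}^2(f,\Phi_0)\ge N't^2.\tag{5.5}$$
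For independent uniform signs, disjoint squares have negative product independently, each with probability $1/2$.

**The first term.** Take the cube with $v=1$ and $h=n^{-2/(4\beta+d)}$. The coefficients of $f_\sigma$ on the functions $u_j/\|u_j\|$ are $\sigma_j\theta D/\sqrt N$. As $\nu$ is even, the indices split into $N/4$ squares. By (5.5), with probability tending to one,
$$\operatorname{dist}^2(f_\sigma,\Phi_0)\ge\theta^2D^2/12\asymp\theta^2n^{-4\beta/(4\beta+d)}.$$
Lemma 5.1(b) concludes.

**The second term.** Put
$$H=n^{-\frac1{\beta+d}},\qquad\nu=2\big\lceil n^{\frac1{2\beta+d}}\big\rceil,\qquad a=\nu^{-\beta},\qquad J=\lceil n/a\rceil .$$
We place $J$ cubes of side $H$ in a row along the first axis $e_1$. Independently, each is *heavy* ($B_i=1$) with probability $a$ and *light* ($B_i=0$) otherwise. With independent uniform sign arrays $\sigma^{(i)}$, define
$$F_0(x)=H^\beta\sum_{i=1}^J\big(B_i+(1-B_i)a\big)K_0(x/H-ie_1),$$
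$$F_1(x)=F_0(x)+H^\beta a\sum_{i=1}^J(1-B_i)\,\xi_{\sigma^{(i)}}(x/H-ie_1).$$
Both functions are nonnegative and have the same integral
$$\mathcal M=n^{-1}\sum_i\big(B_i+(1-B_i)a\big)\ge1.$$
The function $F_0$ is a product and has scale $H$, while $F_1-F_0$ has scale $H/\nu$. Hence $F_0/\mathcal M\in\Sigma_0(\infty)$ and $F_1/\mathcal M\in\Sigma(\infty)$. For $n$ large, both are supported in $[0,n^{3/2}]^d$.

With probability tending to one, $\mathcal M\le3$ and the light cubes contain at least $J\nu^d/24$ disjoint squares with negative product. On this event, the coefficients of $F_1/\mathcal M$ on the normalized bumps of the light cubes are $\pm t$ with $t^2\asymp\theta^2(H/\nu)^{2\beta+d}$. By (5.5) and $nH^{\beta+d}=1$,
$$\operatorname{dist}^2(F_1/\mathcal M,\Phi_0)\ge c\theta^2Ja^2H^{2\beta+d}\ge c\theta^2aH^\beta\asymp\theta^2n^{-\frac\beta{\beta+d}-\frac\beta{2\beta+d}} .$$

It remains to compare the two laws of the data. First let us observe a Poisson process with intensity $2nF_0$ or $2nF_1$. Under either prior, its restrictions to the $J$ cubes are i.i.d. after rescaling. A heavy cube has intensity $2K_0$. A light cube has intensity $2aK_0$ under the first prior and $2aK_0(1+\xi_\sigma)$ under the second.

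Consider one cube, and give configurations $(y_1,\dots,y_\ell)$ of $\ell$ points the reference measure $\frac{2^\ell}{\ell!}\prod_iK_0(y_i)\,dy_i$. The two densities are
$$p_0=ae^{-2}+(1-a)e^{-2a}a^\ell,\qquad p_1=ae^{-2}+(1-a)e^{-2a}a^\ell\,\mathbb E_\sigma\prod_{i=1}^\ell\big(1+\xi_\sigma(y_i)\big).$$
Let $U=\int\xi_\sigma\xi_{\sigma'}$ for independent $\sigma,\sigma'$. It is a sum of $\nu^d$ independent signs multiplied by a constant at most $\theta^2\nu^{-d}$. The heavy cubes ensure that $p_0\ge ae^{-2}$. Therefore
$$\chi^2(p_1,p_0)\le\frac{e^2}a\sum_{\ell\ge0}\frac{(2a^2)^\ell}{\ell!}\big[\mathbb E(1+U)^\ell-1\big]=\frac{e^{2+2a^2}}a\big[\mathbb Ee^{2a^2U}-1\big]\le C\theta^4a^3\nu^{-d}.$$
It follows that
$$J\chi^2(p_1,p_0)\le C\theta^4n\,\nu^{-2\beta-d}\le C\theta^4 .$$
So the $\chi^2$-divergence between the laws of the whole process is at most $e^{C\theta^4}-1$, and their total variation distance is at most $C\theta^2$.

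Given the intensity, the number of points is Poisson with mean $2n\mathcal M\ge2n$. It is at least $n$ except with probability $C/n$. In that case, $n$ points drawn from the process without replacement form an i.i.d. sample from the normalized intensity. Hence the two laws of an $n$-sample are at total variation distance at most $C\theta^2+C/n$. Taking $\theta$ small completes the proof. ■
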